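\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}{Condition}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\rl}{\mathbb{R}}
\newcommand{\sn}[1]{\mathcal{#1}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Rs}{R^{\mathrm{surr}}}
\newcommand{\Es}{\mathcal{E}^{\mathrm{surr}}}
\newcommand{\dmax}{\delta_{\max}}
\newcommand{\ntrue}{n_{\mathrm{true}}}
\newcommand{\ncvx}{n_{\mathrm{cvx}}}

\title{The Statistical Cost of Multiclass Calibration Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

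\begin{abstract}
The standard way to analyze a classifier trained with a convex loss is to bound its excess surrogate risk and then convert the bound with a calibration function. We prove that, with many classes, this method cannot give minimax rates for any convex loss, and we determine exactly how much it loses.

Suppose there are $K$ classes with $\beta$-H\"older conditional probabilities on $[0,1]^d$. Reaching excess risk $\eps$ takes $\Theta(\eps^{-2-d/\beta})$ samples, uniformly in $K$. Guaranteeing it through the best convex surrogate takes
\[
\Theta\big(\min\{K,1/\eps\}^{d/(2\beta)}\,\eps^{-2-d/\beta}\big)
\]
samples. The best rate free of $K$ is thus $n^{-2\beta/(4\beta+3d)}$, in place of $n^{-\beta/(2\beta+d)}$. The lower bound covers all learning algorithms, all lower-bounded convex losses (calibrated or not), all deterministic rules for turning scores into classes, and even conversions that depend on the unknown distribution. A thresholded least-squares loss attains it.

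As case studies, we also treat Lipschitz models on general metric spaces, and we show that the logistic loss and all linear calibration functions cost a factor of at least $K^{1+d/\beta}$, up to logarithms.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Classifiers are evaluated by their probability of error, but they are usually trained by minimizing a convex \emph{surrogate} loss. Their analysis therefore has two steps. One first bounds the excess surrogate risk, and then uses a \emph{calibration function} to convert this into a bound on the excess true risk \citep{zhang,bjm,steinwart}. With two classes and smooth conditional probabilities, these two steps give the minimax rate, since classification is then as hard as least-squares regression \citep{yang}.

\citet{aps} showed that several families of multiclass losses have calibration functions at least as large as their binary counterparts. The second step thus appears to be free of the number of classes $K$. They pointed out, however, that rescaling a loss moves factors of $K$ from one step to the other, and they asked how the two steps interact. A loss with a large calibration function is of little use if its excess risk is hard to make small.

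We answer this question for all convex losses at once. We measure a loss by the number of samples needed to make its excess risk small enough to imply true excess risk $\eps$. This number does not change when the loss is rescaled or reparametrized. Our main contribution is to compute its minimum over convex losses, up to constant factors, in standard non-parametric models.

The answer has a simple interpretation. To classify with excess risk $\eps$, it is enough to resolve variations of size $\eps$ in the conditional class probabilities. Every convex surrogate forces the learner to resolve variations of size $\eps/\sqrt{\min\{K,1/\eps\}}$, which is $\eps^{3/2}$ when classes are many, and one convex surrogate requires no more than this. Table~\ref{table:cost} shows the resulting sample sizes in the H\"older model. Linear calibration functions, often regarded as the ideal, turn out to be polynomially more expensive in $K$ than the optimum.

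\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Guarantee obtained through & Samples, divided by $\eps^{-2-d/\beta}$ & Bound \\
\midrule
No surrogate & $1$ & tight \\
The best convex loss & $\min\{K,1/\eps\}^{d/(2\beta)}$ & tight \\
Any convex loss with linear $\delta$ & $K^{1+d/\beta}/(\ln K)^{1+d/(2\beta)}$ & lower \\
Logistic loss & $K^{1+d/\beta}$ & lower \\
Hinge loss of \citet{llw}, $\delta(\eps)=\eps$ & $K^{2+d/\beta}$ & lower \\
\bottomrule
\end{tabular}
\caption{The cost of bound conversion (Theorems~\ref{thm:holder} and~\ref{thm:common}), where $\delta$ is the calibration function. Constants depend only on $d$ and $\beta$. The last three rows assume $\eps\le c/\ln K$.}
\label{table:cost}
\end{table}

These are limits on what the surrogate risk can guarantee. A particular surrogate minimizer may still classify at the optimal rate, but this cannot be deduced from a bound on its expected excess surrogate risk.

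Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:cost} defines the cost of bound conversion and reviews related work. Section~\ref{sec:general} gives the general analysis under two conditions on the statistical model, which Section~\ref{sec:cases} verifies in case studies. Section~\ref{sec:conclusion} discusses limitations, and Appendix~\ref{app:proofs} contains the proofs for Section~\ref{sec:general}.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Problem definition.}
Let $\sn Y\doteq[K]\doteq\{1,\dots,K\}$ with $K\ge2$, and let $\Delta$ be the simplex of distributions on $\sn Y$. A distribution $P$ of $(X,Y)\in\sn X\times\sn Y$ is given by a marginal $\mu$ and conditional probabilities $p:\sn X\to\Delta$. A \emph{model} $\sn P$ is a set of such distributions. For $p\in\Delta$, let $\gap(y,p)\doteq\max_kp_k-p_y$, and call $y$ \emph{$\eps$-suboptimal} for $p$ if $\gap(y,p)\ge\eps$. The excess risk of a classifier $g:\sn X\to\sn Y$ is
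\[
\sn E_P(g)\doteq\E\,\gap(g(X),p(X)).
\]
A learning algorithm receives $n$ independent examples from $P$. It may be randomized and may know $\sn P$. All functions are assumed measurable.

\paragraph{Surrogate losses.}
A \emph{surrogate} consists of a set of scores $\sn S$, a loss $L:\sn S\times\sn Y\to\rl$ that is bounded below, and a \emph{selector} $f:\sn S\to\sn Y$. We refer to it by $L$. It is \emph{convex} if $\sn S$ is a convex subset of a Euclidean space of any dimension and each $L(\cdot,y)$ is convex. The usual choice is $\sn S\subset\rl^K$ with the maximum selector $f(s)\in\operatorname{argmax}_ys_y$. We write
\[
\Rs(s,p)\doteq\sum_yp_yL(s,y),\qquad H(p)\doteq\inf_{s\in\sn S}\Rs(s,p),\qquad e(s,p)\doteq\Rs(s,p)-H(p).
\]
The \emph{Bayes risk} $H$ is finite, concave and upper semicontinuous on $\Delta$, hence continuous \citep[Theorem 10.2]{rockafellar}. By compactness, for each $\alpha>0$ there is a finite set of scores that contains, for every $p$, some $s$ with $e(s,p)<\alpha$. Thus the excess surrogate risk of a score function $h:\sn X\to\sn S$, relative to all score functions, is
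\[
\Es_P(h)\doteq\E\,e(h(X),p(X)).
\]

\paragraph{Bound conversion.}
Following \citet{steinwart}, and with $\inf\emptyset=\infty$, let
\[
\dmax(\eps,p)\doteq\inf\{e(s,p):\gap(f(s),p)\ge\eps\},\qquad\dmax(\eps)\doteq\inf_{p\in\Delta}\dmax(\eps,p).
\]
A \emph{calibration function} is a function $\delta$ on $[0,1]$ with $\delta(0)=0$ and $0<\delta(\eps)\le\dmax(\eps)$ for $\eps>0$. If $\delta$ is convex, then it is increasing, and Jensen's inequality gives
\begin{equation}
\delta(\sn E_P(f\circ h))\le\Es_P(h).\label{eq:conversion}
\end{equation}
For a random score function $\hat h$, it follows that $\E\,\Es_P(\hat h)<\delta(\eps)$ implies $\E\,\sn E_P(f\circ\hat h)<\eps$.

\section{The cost of bound conversion}
\label{sec:cost}

\subsection{From calibration functions to sample sizes}

Knowledge of $P$, such as a noise condition, can improve \eqref{eq:conversion} \citep{bjm}. To cover every such improvement, we use the best conversion that is valid for $P$:
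\[
\delta_P(\eps)\doteq\inf\{\Es_P(h):\sn E_P(f\circ h)\ge\eps\}.
\]
A surrogate risk bound larger than $\delta_P(\eps)$ is also satisfied by some score function with true excess risk at least $\eps$, so it cannot guarantee accuracy $\eps$.

\begin{definition}
\label{def:n}
Fix a model $\sn P$ and $\eps\in(0,1]$. Each of the following is the smallest sample size for which some algorithm meets the stated requirement for all $P\in\sn P$:
\begin{align*}
\ntrue(\eps)&:\quad\E\,\sn E_P(\hat g)<\eps,\\
n_L(\eps)&:\quad\E\,\Es_P(\hat h)<\delta_P(\eps),\\
n_{L,\delta}(\eps)&:\quad\E\,\Es_P(\hat h)<\delta(\eps).
\end{align*}
Here $\hat g$ or $\hat h$ is the output of the algorithm, and $\delta$ is a calibration function for $L$. We let $\ncvx(\eps)$ be the infimum of $n_L(\eps)$ over all convex surrogates $L$.
\end{definition}

By \eqref{eq:conversion}, $n_L\le n_{L,\delta}$ when $\delta$ is convex. The surrogate in $\ncvx(\eps)$ may depend on $\sn P$, $K$ and $\eps$, and it need not have a calibration function.

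\subsection{Related work}

\paragraph{The shape of calibration functions.}
For fixed $K$, polyhedral calibrated losses have linear calibration functions, while sufficiently smooth and curved losses have at best quadratic ones \citep{fw,mmz}. Smooth convex losses with linear calibration functions were constructed by \citet{cao} and \citet{mz}. For specific losses, the dependence on $K$ was computed by \citet{zhang}, \citet{aps} and \citet{dkr}. These results concern the second step of the analysis.

\paragraph{Combining the two steps.}
The closest work is that of \citet{osokin}, who normalize a calibration function by the convergence rate of stochastic gradient descent. This gives upper bounds on sample sizes like $n_{L,\delta}$, and Definition~\ref{def:n} follows their point of view. They also observe that giving up exact calibration can help, which is why we allow uncalibrated losses. \citet{mahdavi} study a related trade-off for a family of binary losses. Known lower bounds for all convex losses concern other quantities, such as the dimension of the scores \citep{ra} or the error of linear predictors \citep{bendavid}. We know of no earlier separation between $\ncvx$ and $\ntrue$.

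\paragraph{Non-parametric rates.}
The binary minimax rates are due to \citet{yang} and, under noise conditions, to \citet{at}. Multiclass models in which each class probability is H\"older continuous were studied by \citet{ps} for nearest neighbors and by \citet{bos} for the logistic loss. Our bounds on $\ntrue$ are of this classical kind and are included for comparison.

\section{A general analysis of bound conversion for convex losses}
\label{sec:general}

We first state the result, then the two conditions it uses, and then the steps of its proof. From now on,
\[
\kappa\doteq\min\{K,1/\eps\}.
\]

\begin{theorem}
\label{thm:main}
There are universal constants $c,C>0$ such that the following hold for every $K\ge2$, every model $\sn P$ and every $\eps\in(0,c]$.
\begin{enumerate}
\item[(a)] If Condition~\ref{cond:cells} holds with $\eta=C\eps/\sqrt\kappa$ and $r=C\eps$, then $\ncvx(\eps)\ge cD/\eps^2$.
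\item[(b)] If Condition~\ref{cond:estimator} holds with $\eta=c\eps/\sqrt\kappa$, then $\ncvx(\eps)\le n_{L,\delta}(\eps)\le CD/\eps^2$, where $L$ is the loss \eqref{eq:loss} with $\tau=\eps/2$ and $\delta$ is a convex calibration function for it.
\item[(c)] The bounds on $\ncvx$ in (a) and (b) hold for $\ntrue$ when $\kappa$ is replaced by $1$.
\end{enumerate}
\end{theorem}

Condition~\ref{cond:cells} asks for $D$ cells on which the conditional probabilities can be perturbed independently, as in Assouad's method \citep[Chapter 2]{tsybakov}. It also asks for one more region, $\sn X_0$, which we will use to make $\delta_P$ small.

\begin{condition}[parameters $D,\eta,r$]
\label{cond:cells}
There are a distribution $\mu$ on $\sn X$, functions $w_0,\dots,w_D:\sn X\to[0,1]$ with the sets $\{w_j>0\}$ disjoint, and a set $\sn X_0\subset\{w_0=1\}$, such that:
\begin{enumerate}
\item[(i)] $\mu(\sn X_0)=1/3000$, and for $j\in[D]$ we have $\mu(w_j>0)\le1/D$ and $\mu(w_j=1)\ge1/(4D)$.
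\item[(ii)] For all $q,p^0,\dots,p^D\in\Delta$ with $\|p^0-q\|_\infty\le r$ and $\|p^j-q\|_\infty\le\eta$ for $j\in[D]$, the model contains the distribution with marginal $\mu$ and
\begin{equation}
p(x)=q+\sum_{j=0}^Dw_j(x)(p^j-q).\label{eq:family}
\end{equation}
\end{enumerate}
\end{condition}

Condition~\ref{cond:estimator} asks for an estimator with bias $\eta$ and the variance of a $D$-dimensional fit.

\begin{condition}[parameters $D,\eta$]
\label{cond:estimator}
For every $n$ there is an algorithm with output $\hat p:\sn X\to\rl^K$ and the following property. For each $P\in\sn P$, some non-random $\bar p:\sn X\to\rl^K$ satisfies
\[
\|\bar p(X)-p(X)\|_\infty\le\eta\ \text{ almost surely},\qquad\E\|\hat p(X)-\bar p(X)\|_2^2\le2D/n,
\]
where $X\sim\mu$ is independent of the sample.
\end{condition}

\subsection{Lower bounds}

For an integer $1\le m\le K/2$ and $z\in\rl^m$ with $\|z\|_\infty\le1/(2m)$, define $u(z)\in\Delta$ by
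\[
u(z)_{2i-1}\doteq\frac1{2m}+z_i,\qquad u(z)_{2i}\doteq\frac1{2m}-z_i\qquad(i\in[m]),
\]
with probability zero on the remaining classes. Let $\xi$ be uniform on $\{-1,1\}^m$. For $0<t\le1/(8m)$, let
\[
J(m,t)\doteq H(u(0))-\E H(u(t\xi)).
\]
This Jensen gap is the value of knowing $\xi$, in the sense of \citet{degroot}. It links the two steps of bound conversion.

For two classes, the calibration function of a convex margin loss is such a gap \citep{bjm}. Our first lemma shows that with $m$ pairs of classes, convexity forces the gap to be about $m$ times larger than the calibration function.

\begin{lemma}
\label{lem:gap}
For every convex surrogate, $1\le m\le K/2$ and $0<t\le1/(8m)$, there is $z$ with $\|z\|_\infty\le t$ such that
\[
\dmax(t/4,u(z))\le\frac{15\,J(m,t)}m.
\]
\end{lemma}

This is the only place where the lower bound uses convexity. The $0$-$1$ loss itself has $J(m,t)=t$ and $\dmax(t/4)=t/4$, so it violates the conclusion for large $m$. It is important that the signs $\xi_i$ are independent. Curvature of $H$ along a few directions would be harmless, since a few directions are easy to estimate.

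The second lemma turns the gap into a statistical lower bound. It breaks perturbations of size $t$ into steps of a smaller size $\sigma$, which fit into smaller cells.

\begin{lemma}
\label{lem:hard}
Consider any surrogate, convex or not. Let $1\le m\le K/2$ and $0<t\le1/(8m)$, let $\ell\ge1$ be an integer with $4^{\ell^2}\ge m$, and set $\sigma\doteq2t/\ell$. Assume that Condition~\ref{cond:cells} holds with $\eta\ge\sigma$, and that
\[
n\le\frac D{128\,m\sigma^2}.
\]
Then there is $q\in\Delta$ with $\|q-u(0)\|_\infty\le2t$ and the following property. For every $p^0\in\Delta$ with $\|p^0-q\|_\infty\le r$ and every algorithm, some $P\in\sn P$ with marginal $\mu$ and $p=p^0$ on $\sn X_0$ satisfies
\[
\E\,\Es_P(\hat h)\ge\frac{J(m,t)}{96\,\ell^2}.
\]
\end{lemma}

Lemma~\ref{lem:gap} gains a factor $m$ and Lemma~\ref{lem:hard} loses a factor $\ell^2$. We can therefore take $t$, $m$ and $\ell$ of orders $\eps$, $\kappa$ and $\sqrt\kappa$. The step $\sigma$ is then of order $\eps/\sqrt\kappa$, as in Theorem~\ref{thm:main}(a).

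\subsection{An optimal convex loss}

Least squares pays for the bias in all $K$ class probabilities. Only probabilities of order at least $\eps$ matter for classification, and there are $O(\kappa)$ of them. We therefore discount errors below a threshold $\tau>0$. (\citealp{ps}, similarly truncate a plug-in estimate, at $1/(2K)$.) With $\sn S=\rl^K$ and the maximum selector, let
\begin{equation}
L(s,y)\doteq-s_y+\sum_{k=1}^K\varphi(s_k),\qquad\varphi(a)\doteq\tau a+\frac12(a)_+^2+\frac K2(-a)_+^2.\label{eq:loss}
\end{equation}
This is a decoupled background discrimination loss in the terminology of \citet{zhang}. The inverse of $\varphi'$ is the convex, increasing function
\[
\theta(v)\doteq(v-\tau)_+-\frac1K(\tau-v)_+,
\]
which we apply to vectors coordinatewise.

\begin{lemma}
\label{lem:loss}
The loss \eqref{eq:loss} has the convex calibration function $\delta(v)\doteq\frac14(\theta(v)-\theta(0))^2$. Moreover, if $p\in\Delta$, $\bar p,\hat p\in\rl^K$ and $\|\bar p-p\|_\infty\le\eta\le\tau/4$, then
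\[
e(\theta(\hat p),p)\le\big(\min\{K,2/\tau\}+1\big)\eta^2+2\|\hat p-\bar p\|_2^2.
\]
\end{lemma}

\section{Case studies}
\label{sec:cases}

We verify the two conditions for Lipschitz and H\"older models, and then examine some commonly used losses. The constants $c,C>0$ may change between occurrences. They are universal in Section~\ref{sec:lipschitz}, and depend only on $d$ and $\beta$ afterwards.

\subsection{Lipschitz models on metric spaces}
\label{sec:lipschitz}

Let $(\sn X,\rho)$ be a totally bounded metric space of diameter at least one. Let $\sn N(\eta)$ be the largest size of a set whose points are at mutual distance at least $\eta$. The \emph{Lipschitz model} consists of all $P$, with arbitrary marginal, for which every $p_k$ is $1$-Lipschitz.

\begin{lemma}
\label{lem:lipschitz}
The Lipschitz model satisfies Condition~\ref{cond:cells} with some $D\ge\sn N(2\eta)/2$ whenever $\eta,r\in(0,1/8]$. It satisfies Condition~\ref{cond:estimator} with $D=\sn N(\eta/2)$ for every $\eta>0$.
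\end{lemma}

\begin{proof}
Take $\sn N(2\eta)$ points at mutual distance at least $2\eta$. Some two points of $\sn X$ are more than $1/2$ apart. One of these two, $x_0$, is more than $1/4$ away from at least half of the chosen points, which we call $x_1,\dots,x_D$. Give $x_0$ mass $1/3000$ and divide the remaining mass equally among $x_1,\dots,x_D$. Let $\sn X_0=\{x_0\}$, $r_0=r$, $r_j=\eta$ for $j\ge1$, and
\[
w_j(x)\doteq(1-\rho(x,x_j)/r_j)_+.
\]
Since $r_i+r_j\le\rho(x_i,x_j)$ for $i\ne j$, the sets $\{w_j>0\}$ are disjoint, and (i) holds. Each summand in \eqref{eq:family} is $1$-Lipschitz in every coordinate. If $w_i(x)>0$ and $w_j(x')>0$ with $i\ne j$, then
\[
\|p(x)-p(x')\|_\infty\le r_i-\rho(x,x_i)+r_j-\rho(x',x_j)\le\rho(x,x').
\]
This proves (ii).

For Condition~\ref{cond:estimator}, a maximal packing gives a partition of $\sn X$ into $\sn N(\eta/2)$ cells of diameter at most $\eta$. On a cell $A$ with $\mu(A)>0$, let $\bar p\doteq\E[p(X)\mid X\in A]$, which is within $\eta$ of $p$. Let $\hat p$ be the label frequencies among the $n_A$ examples in $A$, or zero if $n_A=0$. Then $\E[\|\hat p-\bar p\|_2^2\mid n_A]\le2/(n_A+1)$ on $A$. Since $n_A$ is binomial, $\E[1/(n_A+1)]\le1/((n+1)\mu(A))$. Summing over cells with weights $\mu(A)$ gives the variance bound.
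\end{proof}

\begin{theorem}
\label{thm:lipschitz}
In the Lipschitz model, for all $K\ge2$ and $\eps\in(0,c]$,
\begin{gather*}
\frac{c\,\sn N(C\eps)}{\eps^2}\le\ntrue(\eps)\le\frac{C\,\sn N(c\eps)}{\eps^2},\\
\frac{c\,\sn N(C\eps/\sqrt\kappa)}{\eps^2}\le\ncvx(\eps)\le\frac{C\,\sn N(c\eps/\sqrt\kappa)}{\eps^2}.
\end{gather*}
\end{theorem}

\begin{proof}
Combine Theorem~\ref{thm:main} and Lemma~\ref{lem:lipschitz}.
\end{proof}

The score function $\theta(\hat p)$ that attains the last bound minimizes the empirical risk of \eqref{eq:loss} over functions that are constant on the cells. Empirical risk minimization thus matches a lower bound that holds for all algorithms.

\subsection{H\"older models}

Let $\sn X=[0,1]^d$, $\beta>0$ and $b\doteq\lceil\beta\rceil-1$. The \emph{H\"older model} consists of all $P$ with uniform marginal for which every $p_k$ is $b$ times continuously differentiable, and each partial derivative of order $b$ is H\"older continuous with exponent $\beta-b$ and constant one.

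\begin{lemma}
\label{lem:holder}
For $\eta,r\in(0,c]$, the H\"older model satisfies Condition~\ref{cond:cells} with some $D\ge c\eta^{-d/\beta}$ and Condition~\ref{cond:estimator} with some $D\le C\eta^{-d/\beta}$.
\end{lemma}

\begin{proof}
Fix a smooth $w:\rl^d\to[0,1]$ that is compactly supported in $(0,1)^d$ and equals one on a set of volume at least $1/2$. For an even integer $M$, divide $\sn X$ into $M^d$ equal cubes. Let $w_1,\dots,w_D$ be the rescaled copies of $w$ on the $D=M^d/2$ cubes in $\{x_1\le1/2\}$. Let $w_0(x)\doteq w(2x_1-1,x_2,\dots,x_d)$, and choose $\sn X_0\subset\{w_0=1\}$ of volume $1/3000$. Then (i) holds. The supports are disjoint, so the derivatives of order $b$ of \eqref{eq:family} have H\"older constant at most $C(\eta M^\beta+r)$. Thus (ii) holds for some even $M\ge c\eta^{-1/\beta}$.

For Condition~\ref{cond:estimator}, consider the functions that are polynomials of degree at most $b$ on each of $M^d$ equal cubes. Let $\psi_1,\dots,\psi_D$ be an orthonormal basis of this space in $L^2(\mu)$, so $D\le CM^d$. Define
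\[
\hat p_k(x)\doteq\frac1n\sum_{i=1}^n\ind{Y_i=k}\sum_{j=1}^D\psi_j(X_i)\psi_j(x).
\]
Its mean $\bar p_k$ is the orthogonal projection of $p_k$. On each cube the projection reproduces polynomials of degree at most $b$. By rescaling, its operator norm on $L^\infty$ does not depend on $M$. Taylor's theorem therefore gives $\|\bar p_k-p_k\|_\infty\le CM^{-\beta}$, which is at most $\eta$ for some $M\le C\eta^{-1/\beta}$. Finally,
\[
\E\|\hat p(X)-\bar p(X)\|_2^2=\frac1n\sum_{j,k}\operatorname{Var}\big(\ind{Y=k}\psi_j(X)\big)\le\frac1n\sum_j\E\,\psi_j(X)^2=\frac Dn.\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:holder}
In the H\"older model, for all $K\ge2$ and $\eps\in(0,c]$,
\[
\ntrue(\eps)=\Theta\big(\eps^{-2-d/\beta}\big),\qquad\ncvx(\eps)=\Theta\big(\min\{K,1/\eps\}^{d/(2\beta)}\,\eps^{-2-d/\beta}\big),
\]
with constants that depend only on $d$ and $\beta$.
\end{theorem}

\begin{proof}
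Combine Theorem~\ref{thm:main} and Lemma~\ref{lem:holder}.
\end{proof}

\subsection{Linear calibration functions, logistic regression and the hinge loss}

For the losses in common use, Lemma~\ref{lem:hard} gives larger lower bounds.

\begin{theorem}
\label{thm:common}
In the H\"older model, for $K\ge2$ and $0<\eps\le c/\ln K$, we have $n_{L,\delta}(\eps)\ge c\,\Lambda\,\eps^{-2-d/\beta}$ in each of the following cases.
\begin{enumerate}
\item[(a)] $L$ is any convex surrogate with a linear calibration function $\delta(v)=\gamma v$, where $\gamma>0$ may depend on $K$, and $\Lambda=K^{1+d/\beta}/(\ln K)^{1+d/(2\beta)}$.
\item[(b)] $L(s,y)=-s_y+\ln\sum_k\exp(s_k)$ on $\rl^K$ with the maximum selector, $\delta$ is any calibration function for it, and $\Lambda=K^{1+d/\beta}$.
\item[(c)] $L(s,y)=\sum_{k\ne y}(1+s_k)_+$ on $\{s:\sum_ks_k=0\}$, $\delta(v)=v$ is the calibration function given by \citet{aps}, and $\Lambda=K^{2+d/\beta}$.
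\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:holder} and Lemma~\ref{lem:hard} with $p^0=q$, whenever $m,t,\ell$ are admissible in the latter and $\sigma=2t/\ell$ is at most a small constant,
\begin{equation}
J(m,t)\ge96\,\ell^2\delta(\eps)\quad\Longrightarrow\quad n_{L,\delta}(\eps)\ge\frac cm\,\sigma^{-2-d/\beta}.\label{eq:recipe}
\end{equation}
The choices below meet these requirements because $\eps\le c/\ln K$.

(a) Lemma~\ref{lem:gap} gives $J(m,t)\ge\gamma mt/60$. Take $m=\lfloor K/2\rfloor$, $\ell=\lceil\sqrt{\ln K}\rceil$ and $t=5760\,\ell^2\eps/m$. Then \eqref{eq:recipe} applies with $\sigma\le C\eps\sqrt{\ln K}/K$.

(b) Here $H$ is the Shannon entropy, and $e(s,p)$ is the Kullback--Leibler divergence of $p$ from the softmax of $s$. Take $p=(\frac{1+\eps}2,\frac{1-\eps}2,0,\dots,0)$, and let the softmax tend to $(\frac12,\frac12,0,\dots,0)$ with $s_2>s_1$. Bounding the limit by the $\chi^2$-divergence gives $\delta(\eps)\le\eps^2$. Pinsker's inequality gives $J(m,t)\ge2m^2t^2$. Take $m=\lfloor K/2\rfloor$, $t=1/(8m)$ and $\ell=\lfloor1/(56\eps)\rfloor$. Then $J(m,t)\ge1/32\ge96\ell^2\eps^2$, and \eqref{eq:recipe} applies with $\sigma\le C\eps/K$.

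(c) We have $\Rs(s,p)=\sum_k(1-p_k)(1+s_k)_+$ and $\sum_k(1+s_k)_+\ge K$. Hence $H(p)=K(1-\max_kp_k)$, attained by giving score $-1$ to all classes but a most likely one. Thus $J(1,t)=Kt$. Take $m=\ell=1$ and $t=96\eps/K$ in \eqref{eq:recipe}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Multiclass calibration functions can be as large as binary ones, but the resulting risk bounds cannot be as good. We showed that convexity raises the resolution required of a learner by a factor $\sqrt{\min\{K,1/\eps\}}$, and that a thresholded least-squares loss attains this factor. The best loss has a calibration function that is quadratic near zero, so the shape of the calibration function alone does not rank losses correctly.

Three features of the setting matter. First, the selector is a deterministic function of the score. If a class may be drawn at random from $s\in\Delta$, then the linear loss $1-s_y$ reproduces the true risk and conversion is free. Second, smoothness is imposed on each class probability separately. If $p$ is instead Lipschitz as a map into Euclidean space, the histogram has squared bias at most $\eta^2$, and least squares pays no factor of $K$. Third, we bound expected risks. This covers any algorithm with a bound $T(n,\alpha)$ at every confidence level $1-\alpha$, through $\int_0^1T(n,\alpha)\,d\alpha$, but it does not cover a guarantee at a single confidence level.

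Some questions remain open. Our optimal loss is tuned to $\eps$, and we do not know the best rate for one loss used at all accuracies. We have not proved upper bounds matching Theorem~\ref{thm:common}. It would also be interesting to compute $\ncvx$ for models restricted by a Mammen--Tsybakov noise condition, and for cost-sensitive classification.

\begin{thebibliography}{99}
\small

\bibitem[Audibert and Tsybakov(2007)]{at}
Audibert, J.-Y. and Tsybakov, A.~B. (2007). Fast learning rates for plug-in classifiers. \emph{Annals of Statistics}, 35(2):608--633.

\bibitem[\'Avila~Pires and Szepesv\'ari(2016)]{aps}
\'Avila~Pires, B. and Szepesv\'ari, C. (2016). Multiclass classification calibration functions. arXiv:1609.06385.

\bibitem[Bartlett et~al.(2006)]{bjm}
Bartlett, P.~L., Jordan, M.~I., and McAuliffe, J.~D. (2006). Convexity, classification, and risk bounds. \emph{Journal of the American Statistical Association}, 101(473):138--156.

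\bibitem[Ben-David et~al.(2012)]{bendavid}
Ben-David, S., Loker, D., Srebro, N., and Sridharan, K. (2012). Minimizing the misclassification error rate using a surrogate convex loss. In \emph{ICML}.

\bibitem[Bos and Schmidt-Hieber(2021)]{bos}
Bos, T. and Schmidt-Hieber, J. (2021). Convergence rates of deep ReLU networks for multiclass classification. arXiv:2108.00969.

\bibitem[Cao et~al.(2025)]{cao}
Cao, Y., Bao, H., Feng, L., and An, B. (2025). Establishing linear surrogate regret bounds for convex smooth losses via convolutional Fenchel--Young losses. In \emph{NeurIPS}.

\bibitem[DeGroot(1962)]{degroot}
DeGroot, M.~H. (1962). Uncertainty, information, and sequential experiments. \emph{Annals of Mathematical Statistics}, 33(2):404--419.

\bibitem[Duchi et~al.(2018)]{dkr}
Duchi, J., Khosravi, K., and Ruan, F. (2018). Multiclass classification, information, divergence and surrogate risk. \emph{Annals of Statistics}, 46(6B):3246--3275.

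\bibitem[Frongillo and Waggoner(2021)]{fw}
Frongillo, R. and Waggoner, B. (2021). Surrogate regret bounds for polyhedral losses. In \emph{NeurIPS}.

\bibitem[Ledoux and Talagrand(1991)]{lt}
Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

\bibitem[Lee et~al.(2004)]{llw}
Lee, Y., Lin, Y., and Wahba, G. (2004). Multicategory support vector machines. \emph{Journal of the American Statistical Association}, 99(465):67--81.

\bibitem[Mahdavi et~al.(2014)]{mahdavi}
Mahdavi, M., Zhang, L., and Jin, R. (2014). Binary excess risk for smooth convex surrogates. arXiv:1402.1792.

\bibitem[Mao et~al.(2024)]{mmz}
Mao, A., Mohri, M., and Zhong, Y. (2024). A universal growth rate for learning with smooth surrogate losses. In \emph{NeurIPS}.

\bibitem[Mohri and Zhong(2026)]{mz}
Mohri, M. and Zhong, Y. (2026). Linear-core surrogates: Smooth loss functions with linear rates for classification and structured prediction. arXiv:2604.27742.

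\bibitem[Osokin et~al.(2017)]{osokin}
Osokin, A., Bach, F., and Lacoste-Julien, S. (2017). On structured prediction theory with calibrated convex surrogate losses. In \emph{NIPS}.

\bibitem[Puchkin and Spokoiny(2020)]{ps}
Puchkin, N. and Spokoiny, V. (2020). An adaptive multiclass nearest neighbor classifier. \emph{ESAIM: Probability and Statistics}, 24:69--99.

\bibitem[Ramaswamy and Agarwal(2016)]{ra}
Ramaswamy, H.~G. and Agarwal, S. (2016). Convex calibration dimension for multiclass loss matrices. \emph{Journal of Machine Learning Research}, 17(14):1--45.

\bibitem[Rockafellar(1970)]{rockafellar}
Rockafellar, R.~T. (1970). \emph{Convex Analysis}. Princeton University Press.

\bibitem[Steinwart(2007)]{steinwart}
Steinwart, I. (2007). How to compare different loss functions and their risks. \emph{Constructive Approximation}, 26(2):225--287.

\bibitem[Tsybakov(2009)]{tsybakov}
Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

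\bibitem[Yang(1999)]{yang}
Yang, Y. (1999). Minimax nonparametric classification. Part I: Rates of convergence. \emph{IEEE Transactions on Information Theory}, 45(7):2271--2284.

\bibitem[Zhang(2004)]{zhang}
Zhang, T. (2004). Statistical analysis of some multi-category large margin classification methods. \emph{Journal of Machine Learning Research}, 5:1225--1251.

\end{thebibliography}

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Convexity forces a large Jensen gap}

We begin with an instance of the usual separation argument behind minimax theorems.

\begin{lemma}
\label{lem:minimax}
Consider a convex surrogate and $v^1,\dots,v^k\in\Delta$ such that every class is $\eps$-suboptimal for at least one $v^j$. Then there is a probability vector $\lambda$ with
\[
H\Big(\sum_j\lambda_jv^j\Big)-\sum_j\lambda_jH(v^j)\ge\min_j\dmax(\eps,v^j).
\]
\end{lemma}

\begin{proof}
Let $\delta_*$ be the right-hand side. For every score $s$, the class $f(s)$ is $\eps$-suboptimal for some $v^j$, so $\max_je(s,v^j)\ge\delta_*$. In particular, $\delta_*$ is finite. The set
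\[
\{a\in\rl^k:\text{there is }s\in\sn S\text{ with }a_j\ge e(s,v^j)\text{ for all }j\}
\]
is convex and disjoint from $(-\infty,\delta_*)^k$. A separating hyperplane has a non-negative normal, which we normalize to a probability vector $\lambda$. Thus $\sum_j\lambda_je(s,v^j)\ge\delta_*$ for all $s$. Since $\Rs$ is linear in its second argument, taking the infimum over $s$ gives the result.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Write $J=J(m,t)$. The function $x\mapsto-H(u(tx))$ is continuous and convex on $[-1,1]^m$. Subtract a supporting affine function at zero and call the result $G$. Then $G\ge0$, $G(0)=0$ and $\E G(\xi)=J$. For $I\subset[m]$, define
\[
\Phi(I)\doteq\max_{x_I\in[-1,1]^I}\ \min_{x_{I^c}\in[-1/4,1/4]^{I^c}}G(x).
\]
Let $I$ contain each index independently with probability $1/5$, independently of $\xi$. We bound $\E\Phi(I)$ from both sides.

\emph{Step 1: $\E\Phi(I)\le J$.}
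We replace one coordinate at a time, as in the proof of the contraction principle \citep[Chapter 4]{lt}. Let $\Phi_k$ be the value of the max-min when $x_1,\dots,x_k$ are fixed at $\xi_1,\dots,\xi_k$ and only the remaining coordinates are optimized. Then $\Phi_0=\Phi(I)$ and $\Phi_m=G(\xi)$.

Condition on $\xi_1,\dots,\xi_{k-1}$ and on $I\setminus\{k\}$. Let $g(a)$ be the value of $\Phi_k$ with $a\in[-1,1]$ in place of $\xi_k$. Partial minimization over a convex set and pointwise maximization both preserve convexity, so $g$ is convex. It therefore lies below its chord:
\[
g(a)\le g_0+g_1a,\qquad g_0\doteq\frac{g(1)+g(-1)}2,\qquad g_1\doteq\frac{g(1)-g(-1)}2.
\]
If $k\in I$, then $\Phi_{k-1}=\max_{|a|\le1}g(a)\le g_0+|g_1|$. If $k\notin I$, fixing $x_k$ in advance can only increase the inner minimum, so $\Phi_{k-1}\le\min_{|a|\le1/4}g(a)\le g_0-|g_1|/4$. The conditional mean of $\Phi_{k-1}$ is thus at most
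\[
\frac15(g_0+|g_1|)+\frac45\Big(g_0-\frac{|g_1|}4\Big)=g_0,
\]
which is the conditional mean of $\Phi_k$. Hence $\E\Phi_0\le\dots\le\E\Phi_m=J$.

\emph{Step 2: a lower bound on $\Phi(I)$.}
Let $\delta_0\doteq15J/m$, and suppose that the lemma is false. Then $\dmax(t/4,u(tx))>\delta_0$ for all $x\in[-1,1]^m$. Affine functions have no Jensen gap, so Lemma~\ref{lem:minimax} gives the following. If every class is $(t/4)$-suboptimal for one of finitely many $u(tx^j)$, then some convex combination $x$ of the $x^j$ satisfies
\begin{equation}
G(x)<\max_jG(x^j)-\delta_0.\label{eq:descent}
\end{equation}
We claim that $\Phi(I)>|I|\delta_0/3$ for every non-empty $I$.

If $I=\{i\}$, take points $x^+$ and $x^-$ with $x^\pm_i=\pm1$, all other coordinates in $[-1/4,1/4]$, and $G(x^\pm)\le\Phi(I)$. Class $2i-1$ is $(t/4)$-suboptimal for $u(tx^-)$, and every other class is so for $u(tx^+)$. Since $G\ge0$, \eqref{eq:descent} gives $\Phi(I)>\delta_0$.

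If $|I|\ge2$, let $k\doteq\lceil|I|/2\rceil$. For $A\subset I$ with $|A|\ge k$, let $Q_A$ be the non-empty compact convex set of points $x$ such that
\[
|x_i|\le\tfrac14\ \ (i\notin I),\qquad x_i=0\ \ (i\in I\setminus A),\qquad x_i\in[0,1]\ \ (i\in A),\qquad\sum_{i\in A}x_i=k.
\]
Let $G_A\doteq\min_{Q_A}G$. If $|A|=k$, the constraints fix $x_I$, so $G_A\le\Phi(I)$.

Every $x\in Q_A$ has a coordinate of at least $k/|A|\ge1/2$, so some class has probability at least $1/(2m)+t/2$ under $u(tx)$. Every class outside $\{2i-1:i\in A\}$ has probability at most $1/(2m)+t/4$, and is therefore $(t/4)$-suboptimal.

Now let $|A|>k$, and for each $j\in A$ let $x^j$ minimize $G$ over $Q_{A\setminus\{j\}}$. By the previous paragraph, every class is $(t/4)$-suboptimal for some $u(tx^j)$. All the $x^j$ lie in $Q_A$, so \eqref{eq:descent} gives
\[
G_A<\max_{j\in A}G_{A\setminus\{j\}}-\delta_0.
\]
By induction on $|A|$, we get $0\le G_I<\Phi(I)-(|I|-k)\delta_0$. Since $|I|-k=\lfloor|I|/2\rfloor\ge|I|/3$, the claim follows.

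As $\Phi(\emptyset)=0$ and $I$ is non-empty with positive probability, the two steps give
\[
J\ge\E\Phi(I)>\frac{\delta_0}3\,\E|I|=\frac{m\delta_0}{15}=J,
\]
a contradiction.
\end{proof}

\subsection{A large Jensen gap forces a large excess surrogate risk}

We first treat a single cell. For $A\subset[m]$, let $\xi_A$ be $\xi$ with the coordinates outside $A$ set to zero.

\begin{lemma}
\label{lem:local}
Let $m,t,\ell,\sigma$ be as in Lemma~\ref{lem:hard}, and let $N\doteq\lfloor1/(64m\sigma^2)\rfloor$. There are $z\in[-2t,2t]^m$ and $A\subset[m]$ such that $Z\doteq z+\sigma\xi_A$ lies in $[-2t,2t]^m$ and the following holds. Every score $\hat s$ computed, possibly with randomization, from $N$ independent labels with distribution $u(Z)$ satisfies
\[
\E\,e(\hat s,u(Z))\ge\frac{J(m,t)}{12\,\ell^2}.
\]
\end{lemma}

\begin{proof}
Consider the finitely many pairs $(z,A)$ with $z\in(\sigma\mathbb Z\cap[-2t,2t])^m$ and $A\subset\{i:|z_i|<2t\}$. Since $2t=\ell\sigma$, each has $Z\in[-2t,2t]^m$. Let $B$ be the largest value of $\inf_{\hat s}\E\,e(\hat s,u(Z))$ among these pairs. We must show that $J(m,t)\le12\ell^2B$.

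\emph{Step 1: the labels leave a random set of signs unrevealed.}
Fix $(z,A)$. The pair index $\lceil Y/2\rceil$ of a label is uniform on $[m]$, whatever the value of $Z$. Condition on the $N$ pair indices, and let $n_i$ of them equal $i$. Given $Z$, the parities of the labels are independent, and those in pair $i$ are Bernoulli variables with mean $1/2+mZ_i\in[1/4,3/4]$.

For $i\in A$, let $\pi_i^\pm$ be the joint law of these $n_i$ parities when $\xi_i=\pm1$. The two means differ by $2m\sigma$, so the Kullback--Leibler divergence per label is at most $\frac{16}3(2m\sigma)^2$. By Pinsker's inequality, the total variation distance between $\pi_i^+$ and $\pi_i^-$ is at most
\[
\omega_i\doteq\min\{1,\,4m\sigma\sqrt{n_i}\}.
\]
Hence there are laws $\pi_i^0$ and $\tilde\pi_i^\pm$ with $\pi_i^\pm=(1-\omega_i)\pi_i^0+\omega_i\tilde\pi_i^\pm$.

Define $\omega_i$ by the same formula for all $i\in[m]$. Given the pair indices, let $U$ contain each $i$ independently with probability $1-\omega_i$. Generate the parities in pair $i\in A$ from $\pi_i^0$ if $i\in U$, and from $\tilde\pi_i^{\xi_i}$ otherwise. For $i\notin A$, use their law, which does not depend on $\xi$. This produces the correct joint law of $\xi$ and the labels.

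The set $U$ is independent of $\xi$, its law does not depend on $(z,A)$, and
\[
\Prob(i\notin U)=\E\,\omega_i\le4m\sigma\sqrt{N/m}\le\tfrac12.
\]
Given $U$, the signs outside $U$ and $\hat s$, the signs in $U$ are still uniform. Since $\Rs(s,u(\cdot))$ is affine,
\[
\E\Rs(\hat s,u(Z))=\E\Rs\big(\hat s,u(z+\sigma\xi_{A\setminus U})\big)\ge\E H\big(u(z+\sigma\xi_{A\setminus U})\big).
\]
Subtracting $\E H(u(Z))$ and taking the infimum over $\hat s$, we obtain, for every pair $(z,A)$,
\begin{equation}
\E H\big(u(z+\sigma\xi_{A\setminus U})\big)-\E H\big(u(z+\sigma\xi_A)\big)\le B.\label{eq:erase}
\end{equation}

\emph{Step 2: a random walk accumulates the whole gap.}
Let $W^1,\dots,W^m$ be independent symmetric random walks with steps $\pm\sigma$, started at zero and stopped at $\pm2t$. For a vector $\nu$ of non-negative integers, let
\[
F(\nu)\doteq\E H\big(u(W^1_{\nu_1},\dots,W^m_{\nu_m})\big).
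\]
Set $T\doteq2\ell^2$ and $\nu^0\doteq(T,\dots,T)$. The stopping time of each walk has mean $\ell^2$, so the walk has stopped by time $T$ with probability at least $1/2$. Thus $t'\doteq\E|W^i_T|\ge t$. By symmetry, $(W_T^i)_i$ has the law of $(\xi_i|W_T^i|)_i$ with $\xi$ independent of the walks. Jensen's inequality, conditionally on $\xi$, gives $F(\nu^0)\le\E H(u(t'\xi))$. The function $a\mapsto\E H(u(a\xi))$ is concave and even, hence non-increasing for $a\ge0$. Therefore
\begin{equation}
F(0)-F(\nu^0)\ge J(m,t).\label{eq:walk}
\end{equation}

\emph{Step 3: undoing the walk.}
Fix $\nu$ and let $\nu'_i\doteq(\nu_i-\ind{i\in U})_+$, with $U$ independent of the walks. Apply \eqref{eq:erase} conditionally on
\[
z_i=W^i_{(\nu_i-1)_+}\quad(i\in[m]),\qquad A=\{i:\nu_i\ge1,\ |z_i|<2t\}.
\]
Adding $\sigma\xi_A$ performs the last step of each walk, while adding $\sigma\xi_{A\setminus U}$ performs it only outside $U$. Averaging over $z$ gives
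\begin{equation}
\E F(\nu')-F(\nu)\le B\,\ind{\nu\ne0}.\label{eq:round}
\end{equation}
Starting from $\nu^0$, repeat the update $\nu\mapsto\nu'$ with independent copies of $U$, and call the results $\nu^1,\nu^2,\dots$. Let $V_i$ be the number of the first $k$ copies that contain $i$. Then $\E\,2^{-V_i}\le(3/4)^k$, and $\nu_i^k\ne0$ exactly when $V_i\le T-1$. By Markov's inequality, a union bound and $m\le4^{\ell^2}=2^T$,
\[
\Prob(\nu^k\ne0)\le m\,2^{T-1}(3/4)^k\le\tfrac12\,4^T(3/4)^k.
\]
Since $(3/4)^5<1/4$, it follows that
\[
\sum_{k\ge0}\Prob(\nu^k\ne0)\le5T+\frac12\sum_{j\ge0}(3/4)^j=5T+2\le12\ell^2.
\]
As $F$ is bounded, $\E F(\nu^k)\to F(0)$. Summing \eqref{eq:round} along the sequence gives $F(0)-F(\nu^0)\le12\ell^2B$. Together with \eqref{eq:walk}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
Take $z$, $Z$ and $N$ from Lemma~\ref{lem:local}, and let $q\doteq u(z)$. Fix $p^0$ and the algorithm. Let $p^1,\dots,p^D$ be independent copies of $u(Z)$. They are within $\sigma\le\eta$ of $q$, so \eqref{eq:family} defines a random $P\in\sn P$, which takes finitely many values.

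Fix $j\in[D]$ and $x$ with $w_j(x)=1$, so that $p(x)=p^j$. Let $N_j$ be the number of examples with $w_j(X_i)>0$. Since $\E N_j\le n/D\le1/(128m\sigma^2)$, Markov's inequality gives $\Prob(N_j\le N)\ge1/2$.

The inputs are independent of $p^1,\dots,p^D$. Condition on inputs with $N_j\le N$. We can then simulate all the training labels from $N$ independent labels with distribution $p^j$. For an input with $w_j(X_i)>0$, use a fresh one of these labels with probability $w_j(X_i)$, and otherwise draw a label from $q$. For the other inputs, draw the vectors $p^{j'}$, $j'\in[D]\setminus\{j\}$, and use \eqref{eq:family}. Thus Lemma~\ref{lem:local} applies to $\hat s=\hat h(x)$. Removing the conditioning and using $e\ge0$, we get
\[
\E\,e(\hat h(x),p(x))\ge\frac{J(m,t)}{24\,\ell^2}.
\]
The sets $\{w_j=1\}$, $j\in[D]$, have total mass at least $1/4$. Integrating over them shows that the average of $\E\,\Es_P(\hat h)$ over $P$ is at least $J(m,t)/(96\ell^2)$, so some $P$ attains this bound.
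\end{proof}

\subsection{The thresholded least-squares loss}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
The function $\varphi$ is differentiable and $1$-strongly convex, so $L$ is convex and bounded below. The risk $\Rs(s,p)=\sum_k(\varphi(s_k)-p_ks_k)$ is minimized at $s=\theta(p)$, and $e(s,p)\ge\frac12\|s-\theta(p)\|_2^2$.

Suppose that $f(s)=j$ and $p_i-p_j\ge v>0$ for some $i$. Since $s_j\ge s_i$ and $\theta$ is convex and increasing,
\[
|s_i-\theta(p_i)|+|s_j-\theta(p_j)|\ge\theta(p_i)-\theta(p_j)\ge\theta(v)-\theta(0).
\]
Hence $e(s,p)\ge\frac14(\theta(v)-\theta(0))^2=\delta(v)>0$. The function $\delta$ is convex on $[0,1]$, being a multiple of the square of a non-negative convex function.

For the second statement, a change of variables gives $e(\theta(\hat p),p)=\sum_ke_k$, where
\[
e_k\doteq\int_{\theta(p_k)}^{\theta(\hat p_k)}(\varphi'(a)-p_k)\,da=\int_{p_k}^{\hat p_k}(v-p_k)\,\theta'(v)\,dv.
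\]
Let $V_k\doteq|\hat p_k-\bar p_k|$. Since $\theta'\le1$, we always have $e_k\le\frac12(\hat p_k-p_k)^2\le\eta^2+V_k^2$. We use this bound when $p_k>\tau/2$, which holds for at most $\min\{K,2/\tau\}$ classes.

Now let $p_k\le\tau/2$. If $\hat p_k\le\tau$, then $\theta'=1/K$ on the interval of integration, so $e_k\le\eta^2/K+V_k^2$. If $\hat p_k>\tau$, then $V_k\ge\tau/2-\eta\ge\eta$, so $e_k\le2V_k^2$. Summing over $k$ gives the result.
\end{proof}

\subsection{The main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Fix a convex surrogate and $\eps\le10^{-5}$. Set
\[
t\doteq12000\,\eps,\qquad m\doteq\min\Big\{\Big\lfloor\frac K2\Big\rfloor,\Big\lfloor\frac1{8t}\Big\rfloor\Big\},\qquad\ell\doteq\lceil\sqrt m\,\rceil,
\]
and write $J=J(m,t)$. Then $m\ge1$, $t\le1/(8m)$ and $m\le\ell^2\le2m$. Also $m\ge\min\{K/3,1/(16t)\}\ge\kappa/192000$. For a large enough universal $C$, we thus have $\sigma=2t/\ell\le C\eps/\sqrt\kappa=\eta$ and $3t\le C\eps=r$.

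Let $n\le D/(512t^2)$. Since $m\sigma^2\le4t^2$, Lemma~\ref{lem:hard} applies and provides $q$. Let $p^0=u(z)$ be the point from Lemma~\ref{lem:gap}, so that $\|p^0-q\|_\infty\le3t\le r$. For every algorithm we obtain $P\in\sn P$ with $p=p^0$ on $\sn X_0$ and
\[
\E\,\Es_P(\hat h)\ge\frac J{96\ell^2}\ge\frac J{192m}.
\]

We now bound $\delta_P(\eps)$ for this same $P$. Given $\alpha>0$, choose $s$ with $\gap(f(s),p^0)\ge t/4$ and $e(s,p^0)\le15J/m+\alpha$. Let $h$ equal $s$ on $\sn X_0$ and satisfy $e(h(x),p(x))\le\alpha$ elsewhere. Then
\[
\sn E_P(f\circ h)\ge\frac1{3000}\cdot\frac t4=\eps,\qquad\Es_P(h)\le\frac1{3000}\cdot\frac{15J}m+\alpha=\frac J{200m}+\alpha.
\]
Letting $\alpha\to0$ gives $\delta_P(\eps)\le J/(200m)\le\E\,\Es_P(\hat h)$. No algorithm meets the requirement in Definition~\ref{def:n}, so $n_L(\eps)>D/(512t^2)$. This holds for every convex surrogate, which proves (a).

(b) Take $c\le1/16$, $\tau=\eps/2$, $n=\lceil128D/\eps^2\rceil$ and $\hat h=\theta(\hat p)$, with $\hat p$ from Condition~\ref{cond:estimator}. Then $\eta\le\tau/4$ and $\min\{K,2/\tau\}+1\le5\kappa$. Since $\theta(\eps)-\theta(0)\ge\eps/2$, Lemma~\ref{lem:loss} gives, for every $P\in\sn P$,
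\[
\E\,\Es_P(\hat h)\le5\kappa\eta^2+\frac{4D}n\le\frac{5\eps^2}{256}+\frac{\eps^2}{32}<\frac{\eps^2}{16}\le\delta(\eps).
\]
Hence $\ncvx(\eps)\le n_L(\eps)\le n_{L,\delta}(\eps)\le n$.

(c) For the lower bound, apply Lemma~\ref{lem:hard} to the $0$-$1$ loss, with $\sn S=\sn Y$ and $f$ the identity. Then $\Es_P=\sn E_P$ and $J(1,t)=t$. With $m=\ell=1$, $t=96\eps$ and $p^0=q$, we get $\ntrue(\eps)>D/(512t^2)$.

For the upper bound, take $n$ as in (b) and $\hat g(x)\in\operatorname{argmax}_k\hat p_k(x)$. Since $\gap(\hat g(x),p(x))\le2\|\hat p(x)-p(x)\|_\infty$,
\[
\E\,\sn E_P(\hat g)\le2\eta+2\sqrt{2D/n}\le\frac\eps8+\frac\eps4<\eps.\qedhere
\]
\end{proof}

\end{document}
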